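# Exactly Normal Sequential Estimation of Linear Regression Parameters under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a vector of regression coefficients in Gaussian noise of known variance when the regressors depend on past observations in an arbitrary, unknown way. For one coefficient, a classical stopping rule gives an exactly normal estimate with prescribed variance, whatever the feedback. For several coefficients, the general theory has offered only error bounds, confidence regions and limit theorems. We show that the exact property is attainable in every dimension. For any prescribed covariance $\boldsymbol\Gamma$, we construct a randomized sequential estimator whose error has precisely the law $\mathcal N(0,\boldsymbol\Gamma)$. This holds for every parameter value and every feedback policy satisfying the Lai–Wei condition for consistency of least squares. No stopping rule determined by the regressors alone can achieve this. For stable regressors, the average stopping time attains the sequential Cramér–Rao bound to first order. In a sensor network, both properties are retained when each sensor transmits a single vector.

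## I. Introduction

We study the estimation of $X\in\mathbb R^n$ to a prescribed accuracy from the observations
$$y_t=H_t^TX+w_t,\qquad t=1,2,\ldots,\tag{1}$$
where $H_t$ is an observed regressor and $w_t$ is white Gaussian noise of known variance, scaled to one. A sequential estimator consists of a stopping time $\mathcal T$ and an estimate $\hat X$ formed at that time. The information collected by time $t$ is $\mathbf U_t=\sum_{p\le t}H_pH_p^T$.

Yılmaz, Moustakides and Wang [1] minimize $\mathsf E[\mathcal T]$ under a constraint on the covariance of $\hat X$, over stopping times determined by the regressors. Their guarantee rests on the fact that, given the regressors, the least squares (LS) estimate is unbiased with covariance $\mathbf U_{\mathcal T}^{-1}$. This uses independence of the regressors and the noise. In autoregression, closed-loop identification and adaptive experiments, $H_t$ depends on earlier outputs. The LS estimate is then generally biased and non-normal, and the guarantee is lost.

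For $n=1$, stopping removes the difficulty. Novikov [2] and Liptser and Shiryaev [3] showed in continuous time that the LS estimate, taken when the information reaches $1/\gamma$, is exactly $\mathcal N(X,\gamma)$ under any feedback. Borisov and Konev [4] gave an unbiased discrete-time counterpart. Fellouris [5] used the scalar result as the benchmark for decentralized estimation.

For $n\ge2$, one stopping time cannot fix a whole information matrix, and the known results are weaker. The procedures of [6]–[8] guarantee an upper bound on the mean squared error. Konev and Vorobeichikov [9], [10] build nonasymptotic confidence regions from Gaussian pivots; the setting of [10] has at least as many outputs per time step as parameters. Online debiasing [11], [12] gives asymptotic normality, and self-normalized inequalities [13] give conservative confidence sets. To our knowledge, no estimator with an exactly prescribed error law was known for (1) under general feedback.

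We prove the following results.

1. **Exactness (Theorem 1).** For every $\boldsymbol\Gamma\succ0$, a single estimator satisfies $\hat X\sim\mathcal N(X,\boldsymbol\Gamma)$ for every $X$ and every feedback policy under which, almost surely,
$$\limsup_{t\to\infty}\frac{\lambda_{\min}(\mathbf U_t)}{\log(2+\lambda_{\max}(\mathbf U_t))}=\infty.\tag{2}$$
The condition of Lai and Wei [14] for mere consistency of LS implies (2). The lower bounds in [12], [15] show that a logarithmic loss under feedback is not special to LS.
2. **Optimality (Theorem 2).** For stable regressors, the average stopping time is asymptotically minimal among all unbiased sequential estimators, including those that know the policy.
3. **Decentralization (Theorem 3).** Sensors coupled by arbitrary feedback need to send only $n$ real numbers each.

The construction is a recursive exact simulation, in the spirit of Bernoulli factories and coupling from the past [16]–[18]. We borrow predictable weights from [4], [11], Gaussian completion of a martingale's variance from [19], and the splitting of a law from [20]. We also use symmetrization by a ghost sample [21] and the mixture martingale [22], [13]. The new ingredient is Lemma 4. It lets the estimator stop with high probability while accounting exactly for misleading data, whose probability depends on the unknown policy.

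Section II sets up the model and shows why the stopping rules of [1] cannot suffice. Section III constructs the estimator, Section IV treats sensor networks, and Section V concludes. Matrices are bold, $\preceq$ is the positive semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. For a law $\nu$ and a Markov kernel $\mathsf K$, the law obtained by passing a sample of $\nu$ through $\mathsf K$ is written $\nu\mathsf K$.

## II. Background

The estimator may use auxiliary random numbers $\omega_1,\omega_2,\ldots$. Let $\mathcal F_t$ be generated by $(H_p,y_p,\omega_p)_{p\le t}$. A *policy* is any sequence of conditional laws of $H_t$ given $\mathcal F_{t-1}$. The variables $w_t\sim\mathcal N(0,1)$ and $\omega_t$ are independent of each other and of $(\mathcal F_{t-1},H_t)$. The estimator does not know the policy. Our guarantees hold for every pair of parameter and policy, so the policy may even be designed with knowledge of $X$.

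In the scalar case, one can downweight the last observation so that the weighted information hits its target exactly. No similar device works for vectors.

**Proposition 1.** *Let $n\ge2$, and for each $t$ fix linearly independent vectors $A_t,A_t'$. Consider the policies that always choose $H_t\in\{A_t,A_t'\}$. No estimator with a bounded stopping time is unbiased for all $X$ and all these policies. The same holds if the stopping time is a function of the regressors alone and is finite under all these policies.*

*Proof.* A stopping time of the second kind is finite on every branch of a binary tree, so it is bounded by König's lemma. Suppose, then, that $\mathcal T\le m$ and that $\hat X$ is always unbiased.

We claim that for each fixed choice of the first $t$ regressors there is a function $g_t$ such that
$$\mathsf E_X[\hat X\mid y_1,\ldots,y_t]=g_t(y_1,\ldots,y_t)\quad\text{a.e.}$$
for every $X$ and every fixed choice of the later regressors. For $t=m$, average over the auxiliary random numbers.

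Assume the claim for $t$. Fix the first $t-1$ regressors and write $Y=(y_1,\ldots,y_{t-1})$. Averaging $g_t$ over $y_t$ gives a function $\psi(Y,A_t^TX)$ if $H_t=A_t$, and a function $\psi'(Y,A_t'^TX)$ if $H_t=A_t'$.

Now choose $H_t=A_t$ when $Y\in B$ and $H_t=A_t'$ otherwise. Unbiasedness for every Borel set $B$ gives, for each $X$,
$$\psi(Y,A_t^TX)=\psi'(Y,A_t'^TX)\quad\text{for a.e. }Y.$$
The pair $(A_t^TX,A_t'^TX)$ ranges over $\mathbb R^2$. Hence both sides equal $\psi(Y,0)$ a.e., which proves the claim for $t-1$. At $t=0$ the claim says that $\mathsf E_X[\hat X]$ does not depend on $X$, a contradiction. ∎

The obstruction is not a lack of information. Let $A_t$ cycle through the coordinate vectors and put $A_t'=A_t+A_{t+1}/2$. Every permitted sequence then has $\lambda_{\min}(\mathbf U_t)\ge\lfloor t/n\rfloor/4$ and $\lambda_{\max}(\mathbf U_t)=O(t)$.

We will certify exactness as follows. Fix $X$, and let $\nu_t$ be a probability law on $\mathbb R^n$ determined by $X$ and the history up to time $t$. Call $\{\nu_t\}$ *fair* if, for every past and every value of $H_t$, the average of $\nu_t$ over $(w_t,\omega_t)$ equals $\nu_{t-1}$. This property does not involve the policy.

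**Lemma 1.** *Suppose that a fair sequence has $\nu_0=\mathcal N(X,\boldsymbol\Gamma)$ and equals the point mass at $\hat X$ for $t\ge\mathcal T$. Then, under every policy and for every Borel set $B$,*
$$\mathsf P(\mathcal T<\infty,\ \hat X\in B)\le\mathcal N(X,\boldsymbol\Gamma)(B).\tag{3}$$
*If $\mathcal T<\infty$ almost surely, then $\hat X\sim\mathcal N(X,\boldsymbol\Gamma)$.*

*Proof.* Under every policy $\nu_t(B)$ is a martingale, so $\mathsf P(\mathcal T\le t,\hat X\in B)\le\mathsf E[\nu_t(B)]=\nu_0(B)$. Let $t\to\infty$. For the last statement, apply (3) to $B$ and its complement. ∎

## III. Exact Sequential Estimation

Fix $0<\epsilon\le1/(400n)$.

The estimator carries a positive definite matrix $\boldsymbol\Gamma$, called the *request*, and a Markov kernel $\mathsf L$, initially the identity. Their meaning is that one sample from $\mathcal N(X,\boldsymbol\Gamma)$, passed through $\mathsf L$, would be a valid final answer. A step collects data and, unless it stops, produces a new request and a kernel $\mathsf K$. The stored kernel then becomes $\mathsf K\mathsf L$, in which $\mathsf K$ is applied first.

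We construct a fair sequence that equals $\mathcal N(X,\boldsymbol\Gamma)\mathsf L$ between steps. Since $\mathsf L$ is fixed during a step, it suffices to treat the case where $\mathsf L$ is the identity.

Within each step we replace $X$ by $\boldsymbol\Gamma^{-1/2}X$ and $H_t$ by $\boldsymbol\Gamma^{1/2}H_t$, so that the request is $\mathbf I$. The results are converted back when the step ends.

### A. The Linear Step

This step reads a given number of observations and tries to reduce the request to a much less accurate one. It is responsible for efficiency.

Put $\beta=1-\epsilon$. Let $\mathbf A=\sum H_pH_p^T$ and $V=\sum H_py_p$, summed over the observations kept so far in this step. Keep observation $t$ if $\beta(\mathbf A+H_tH_t^T)\preceq\mathbf I$. Write $\boldsymbol\Delta=\mathbf I-\beta\mathbf A$, so that $0\preceq\boldsymbol\Delta\preceq\mathbf I$.

At the end, set $\kappa=\epsilon^{-3}$ if $\|\boldsymbol\Delta\|\le\epsilon^2$, and $\kappa=\epsilon$ otherwise. The new request is $\kappa\mathbf I$, and the kernel is
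$$\mathsf K(S)=\mathcal N\big(\beta V+\boldsymbol\Delta S,\ \mathbf I-\beta^2\mathbf A-\kappa\boldsymbol\Delta^2\big).$$
This covariance is positive semidefinite, because $\mathbf I-\beta^2\mathbf A\succeq\epsilon\mathbf I\succeq\kappa\boldsymbol\Delta^2$.

**Lemma 2.** *For every $X$, there is a fair sequence that starts at $\mathcal N(X,\mathbf I)$ and ends at $\mathcal N(X,\kappa\mathbf I)\mathsf K$.*

*Proof.* Using the running values of $\mathbf A$, $V$ and $\boldsymbol\Delta$, take
$$\nu_t=\mathcal N(\beta V+\boldsymbol\Delta X,\ \mathbf I-\beta^2\mathbf A).$$
Whether observation $t$ is kept does not depend on $w_t$. If it is kept, the mean increases by $\beta H_tw_t$ and the covariance decreases by $\beta^2H_tH_t^T$. Averaging over $w_t$ therefore restores $\nu_{t-1}$. The initial and final laws are as stated. ∎

### B. The Correction Step

This step is responsible for stopping. A *block* is a run of consecutive observations that ends as soon as its own information matrix $\mathbf U$ satisfies
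$$\epsilon^2\lambda_{\min}(\mathbf U)\ge1+\log\det(\mathbf I+\epsilon^2\mathbf U).\tag{4}$$

For any real sequence $\{e_p\}$ indexed by the block so far, let $M=\sum H_pe_p$ and
$$\mathcal E(e)=\det(\mathbf I+\epsilon^2\mathbf U)^{-1/2}\exp\Big\{\tfrac12M^T(\mathbf U+\epsilon^{-2}\mathbf I)^{-1}M\Big\}.$$
This is the average of $\exp\{Z^TM-Z^T\mathbf UZ/2\}$ over $Z\sim\mathcal N(0,\epsilon^2\mathbf I)$. It starts at one, and averaging it over a standard normal value of the newest $e_p$ returns its previous value.

**Lemma 3.** *At the end of a block, every sequence $\{e_p\}$ satisfies*
$$\|\mathbf U^{-1}M\|^2\le\epsilon^2\big(2+4\log^+\mathcal E(e)\big).\tag{5}$$
*Given the history before the block, the block's LS estimate $Z$ satisfies*
$$\mathsf E\big[\|Z-X\|^2;\ \text{the block ends}\big]\le4\epsilon^2.$$

*Proof.* Let $g=\epsilon^2\lambda_{\min}(\mathbf U)\ge1$. Every eigenvalue $\lambda$ of $\mathbf U$ has $\lambda^2/(\lambda+\epsilon^{-2})\ge\lambda/2$. Together with (4), this gives
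$$\log\mathcal E(e)\ge\frac{g}{4\epsilon^2}\|\mathbf U^{-1}M\|^2-\frac g2,$$
and (5) follows.

For $e=w$ we have $\mathbf U^{-1}M=Z-X$. The process $\mathcal E(w)$ is a nonnegative martingale, so $\mathsf E[\mathcal E(w);\text{the block ends}]\le1$. Now use $\log^+x\le x/2$. ∎

The correction step collects two successive blocks, with LS estimates $Z_1$ and $Z_2$. Let $\mathbf U$ be the information matrix of the second block, and define
$$\rho=\mathcal N\big(Z_1,(1-\epsilon-\epsilon^2)\mathbf I\big),\qquad\boldsymbol\Gamma'=(\mathbf U+\epsilon^{-2}\mathbf I)^{-1},$$
$$q=\min\big\{1,\ (16n+60)\epsilon+6\|Z_2-Z_1\|^2/\epsilon\big\}.$$
With probability $1-q$, the step draws a sample from $\rho$ and the estimator stops. Otherwise it issues the request $\boldsymbol\Gamma'$ with the kernel in the next lemma.

Lemma 3 gives $\mathsf E[\|Z_2-Z_1\|^2;\text{both blocks end}]\le16\epsilon^2$. Hence, given the history before the step,
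$$\mathsf P(\text{the step ends and issues a request})\le(16n+156)\epsilon\le172n\epsilon<\tfrac12.\tag{6}$$

**Lemma 4.** *There is a Markov kernel $\mathsf K$, determined by the data in the two blocks, with the following property. For every $X$, some fair sequence starts at $\mathcal N(X,\mathbf I)$ and, when the second block ends, equals*
$$(1-q)\rho+q\,\mathcal N(X,\boldsymbol\Gamma')\mathsf K.\tag{7}$$

The difficulty is that (7) must hold for all $X$ at once. When $X$ is far from $Z_1$, the initial law contains only a tiny multiple of $\rho$. We enlarge this multiple by a fair bet, which wins when the data disagree with $X$. Placing the bet on a ghost sample, rather than on $X$ itself, makes $\mathsf K$ free of $X$.

*Proof.* Keep the law constant during the first block, and number the observations of the second block $1,2,\ldots$. Introduce the unobserved *ghost variables*
$$X'\sim\mathcal N(X,\epsilon^2\mathbf I),\qquad y_t'=H_t^TX+w_t',$$
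where $X'$ and the standard normal $w_t'$ are independent of each other and of the real experiment. The ghosts do not influence the regressors. Let $\mathsf E'$ denote averaging over them with the real history fixed.

*1) Splitting.* Put
$$h=n\epsilon+\frac{\|X'-Z_1\|^2}{2\epsilon},\qquad a=1-\epsilon^2.$$
By Cauchy–Schwarz, every $Z$ satisfies
$$\frac{\|Z-X'\|^2}{a}\le\frac{\|Z-Z_1\|^2}{a-\epsilon}+\frac{\|X'-Z_1\|^2}{\epsilon}.$$
Also $\log(a/(a-\epsilon))\le2\epsilon$. Comparing densities gives $\mathcal N(X',a\mathbf I)\ge e^{-h}\rho$. Hence there is a probability law $\mu_{X'}$ with
$$\mathcal N(X',a\mathbf I)=e^{-h}\rho+(1-e^{-h})\mu_{X'}.\tag{8}$$

*2) The bet.* Let $e_t=(y_t-y_t')/\sqrt2=(w_t-w_t')/\sqrt2$. Let $\mathcal E_t$ be the value of $\mathcal E(e)$ after $t$ observations, and put
$$u_t=\big(1-\tfrac12e^{-h}\mathcal E_t\big)^+.$$
Let $\bar u_t$ be the average of $u_t$ over a standard normal value of $e_t$, with its other arguments fixed. Jensen's inequality gives $\bar u_t\ge u_{t-1}$. Define
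$$\ell_0=1-e^{-h},\qquad\ell_t=\ell_{t-1}\,u_t/\bar u_t,$$
with $\ell_t=0$ once $\ell_{t-1}=0$. By induction, the recursion is well defined and
$$0\le\ell_t\le\frac{\ell_0}{u_0}\,u_t\le\min\{1,2h\}\,u_t.\tag{9}$$
Now set
$$\nu_t=\mathsf E'\big[\ell_t\,\mu_{X'}+(1-\ell_t)\rho\big].\tag{10}$$
By (8), $\nu_0=\mathsf E'[\mathcal N(X',a\mathbf I)]=\mathcal N(X,\mathbf I)$. Whatever $H_t$ is, averaging $\ell_t$ over $(w_t,w_t')$ gives $\ell_{t-1}$. Thus $\{\nu_t\}$ is fair.

*3) A bound for every value of the ghosts.* Let $\ell$ be the value of $\ell_t$ when the block ends. It is a function of the real data and of $(X',\{y_t'\})$, and it does not otherwise involve $X$. Put
$$Z'=\mathbf U^{-1}\sum H_ty_t',\qquad D=X'-Z'.$$
Suppose that $\ell>0$. Then $\mathcal E(e)<2e^h$ by (9). Since $\mathbf U^{-1}\sum H_te_t=(Z_2-Z')/\sqrt2$, inequality (5) gives
$$\|Z_2-Z'\|^2\le\epsilon^2(10+8h).$$
Substituting $X'-Z_1=D+(Z'-Z_2)+(Z_2-Z_1)$ into the definition of $h$, we obtain
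$$h\le(n+15)\epsilon+12\epsilon h+\frac3{2\epsilon}\big(\|D\|^2+\|Z_2-Z_1\|^2\big).$$
As $12\epsilon\le1/2$ and $\ell\le2h$, it follows that
$$\ell\le b:=(4n+60)\epsilon+\frac6\epsilon\big(\|D\|^2+\|Z_2-Z_1\|^2\big).\tag{11}$$
This also holds trivially when $\ell=0$.

*4) Removing $X$.* With the real history fixed, the ghosts form an ordinary Gaussian linear model with a fixed design. Its weighted LS estimate is
$$S=\boldsymbol\Gamma'\Big(\epsilon^{-2}X'+\sum H_ty_t'\Big)\sim\mathcal N(X,\boldsymbol\Gamma').$$
The residuals $(X'-S,\{y_t'-H_t^TS\})$ are independent of $S$, and their law does not depend on $X$. For each $S\in\mathbb R^n$, let $\mathsf E_S$ denote averaging over the ghosts obtained by adding these residuals to $(S,\{H_t^TS\})$. This is a version of the conditional expectation given $S$, and it is free of $X$.

The vector $D$ is a function of the residuals alone. Therefore, for every $S$,
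$$\mathsf E_S\|D\|^2=n\epsilon^2+\operatorname{Tr}(\mathbf U^{-1})\le2n\epsilon^2.$$
By (11) and $\ell\le1$, we have $\mathsf E_S[\ell]\le q$ for every $S$. Consequently
$$\mathsf K(S)=\frac1q\,\mathsf E_S[\ell\,\mu_{X'}]+\Big(1-\frac{\mathsf E_S[\ell]}q\Big)\rho\tag{12}$$
is a Markov kernel determined by the observed data. Averaging (12) over $S\sim\mathcal N(X,\boldsymbol\Gamma')$ shows that (7) equals the final value of (10). ∎

The kernel (12) can be sampled without computing $\mathsf E_S[\ell]$. If $q=1$, generate the ghosts given $S$ and use $\mu_{X'}$ with probability $\ell$. If $q<1$, generate them from their law reweighted by $b$, and use $\mu_{X'}$ with probability $\ell\,\mathsf E_S[b]/(qb)$. In either case use $\rho$ with the remaining probability.

### C. The Exact Estimator

A request $\boldsymbol\Gamma$ can be *tightened* to any positive definite $\boldsymbol\Gamma^-\preceq\boldsymbol\Gamma$, without new data, by storing the kernel $S\mapsto\mathcal N(S,\boldsymbol\Gamma-\boldsymbol\Gamma^-)$.

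> **Algorithm 1.** *Inputs: a target $\boldsymbol\Gamma$, the tolerance $\epsilon$, and an integer $t_0\ge1$.*
>
> 1. Take $t_0$ observations. Set the request to $\boldsymbol\Gamma$ and $\mathsf L$ to the identity.
> 2. Let $\tau$ be the current time and $\boldsymbol\Gamma$ the current request. Put $\mathbf G=\mathbf U_\tau+\epsilon^3\tau\mathbf I$ and $\theta=\max\{2,\lambda_{\max}(\mathbf G^{-1}\boldsymbol\Gamma^{-1})\}$. Tighten the request to $(\theta\mathbf G)^{-1}$.
> 3. Run the linear step on the next $\lceil\theta\tau/\beta\rceil$ observations.
> 4. Run the correction step. If it issues a request, go to line 2.
> 5. Otherwise pass its sample through $\mathsf L$, output the result as $\hat X$, and stop.

One pass through lines 2–4 is called a *round*.

**Theorem 1.** *For every target $\boldsymbol\Gamma\succ0$, every $X\in\mathbb R^n$ and every policy, Algorithm 1 satisfies (3) and stops almost surely on the event (2). In particular, if (2) holds almost surely, then*
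$$\hat X\sim\mathcal N(X,\boldsymbol\Gamma).$$

*Proof.* Keep the law equal to $\mathcal N(X,\boldsymbol\Gamma)$ until time $t_0$. Then concatenate the sequences of Lemmas 2 and 4, each passed through the current $\mathsf L$. Tightening leaves the law unchanged. The decision at the end of a correction step selects a term of (7) with its own weight, so it preserves fairness. So does the final draw of $\hat X$, after which we hold the law at the point mass at $\hat X$. Lemma 1 gives (3).

Consider a block that starts after time $p$ with request $\boldsymbol\Gamma_1$. Its normalized information at time $t$ is $\boldsymbol\Gamma_1^{1/2}(\mathbf U_t-\mathbf U_p)\boldsymbol\Gamma_1^{1/2}$. The left side of (4) is at least
$$\epsilon^2\lambda_{\min}(\boldsymbol\Gamma_1)\big(\lambda_{\min}(\mathbf U_t)-\|\mathbf U_p\|\big),$$
and the right side is at most $1+n\log(1+\epsilon^2\|\boldsymbol\Gamma_1\|\lambda_{\max}(\mathbf U_t))$. Thus every block ends on the event (2).

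Let $J$ be the number of rounds started. By (6),
$$\mathsf P(J>j)\le(172n\epsilon)^j.\tag{13}$$
So $J<\infty$ almost surely, and the algorithm stops almost surely on (2). ∎

**Remarks.** The ellipsoid $\{Z:(\hat X-Z)^T\boldsymbol\Gamma^{-1}(\hat X-Z)\le\chi^2_{n,1-\alpha}\}$ has prescribed size and shape, and its coverage is exactly $1-\alpha$.

Condition (2) holds for every autoregression whose characteristic roots lie on or inside the unit circle [23]. Theorem 1 thus gives exactly normal estimates for these models in every order, including those with unit roots.

Condition (2) is unaffected by deleting finitely many observations. Restarting the algorithm after each output therefore converts closed-loop data into an i.i.d. $\mathcal N(X,\boldsymbol\Gamma)$ sequence, to which any procedure for independent Gaussian observations applies exactly.

### D. The Average Stopping Time

Following [1], we now impose an accuracy constraint $f(\operatorname{Cov}(\hat X))\le C$. Here $f$ is any norm on symmetric matrices that is monotone on the positive semidefinite cone. Examples are the trace norm, which gives the mean squared error, and the Frobenius and spectral norms.

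Run Algorithm 1 with
$$\epsilon=\min\{1/(400n),\,C^{1/21}\},\qquad t_0=\lceil\epsilon/C\rceil,\tag{14}$$
and choose the target at time $t_0$ as $\boldsymbol\Gamma=C\mathbf G^{-1}/f(\mathbf G^{-1})$, with $\mathbf G$ as in line 2.

Call the regressors *stable* if there is a deterministic $\boldsymbol\Sigma\succ0$ such that
$$\xi=\sup_{t\ge1}t^{-3/4}\|\mathbf U_t-t\boldsymbol\Sigma\|\quad\text{satisfies}\quad\mathsf E[\xi^8]<\infty.\tag{15}$$
The matrix $\boldsymbol\Sigma$ is unknown to the estimator and may depend on $X$ and the policy. Summing over $t$ shows that $\mathsf E\|\mathbf U_t-t\boldsymbol\Sigma\|^8=O(t^4)$ suffices for (15). This covers stable Gaussian autoregressions and nondegenerate i.i.d. regressors with sixteen moments. Put
$$t^*=f(\boldsymbol\Sigma^{-1})/C.$$

**Theorem 2.**

*(a) Whenever (2) holds almost surely, the law of $\hat X$ given $\mathcal F_{t_0}$ is $\mathcal N(X,\boldsymbol\Gamma)$, with $f(\boldsymbol\Gamma)=C$. Hence $\hat X$ is unbiased and $f(\operatorname{Cov}(\hat X))\le C$, with equality for the trace.*

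*(b) Under (15), as $C\to0$,*
$$\mathsf E[(\mathcal T-t^*)^+]=O(C^{1/21}\,t^*).$$

*(c) Fix a policy and an $X$ at which (15) holds. Suppose that a sequential estimator, under this policy and for all parameter values, stops almost surely, is unbiased and has $f(\operatorname{Cov})\le C$. Then its average stopping time at $X$ is at least $t^*-O((t^*)^{3/4})$.*

The proof is in the Appendix. It follows that $\mathsf E[\mathcal T]/t^*\to1$, so exact normality and protection against feedback have no first-order cost.

Part (b) also covers a fixed target $\boldsymbol\Gamma=C\boldsymbol\Gamma_0$. Take $f(\mathbf M)=\|\boldsymbol\Gamma_0^{-1/2}\mathbf M\boldsymbol\Gamma_0^{-1/2}\|$. Both choices of target then give the same $\theta$ in line 2, and hence the same stopping time.

## IV. Decentralized Sequential Estimation

Suppose that sensor $k=1,\ldots,K$ observes $y_t^k=(H_t^k)^TX+w_t^k$, with independent noises scaled to unit variance. The regressors at each sensor may depend on the entire past of the network.

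As in [1], the design uses known second-moment matrices of the regressors, denoted by $\boldsymbol\Sigma_k$ and assumed here to be positive definite. Put $\boldsymbol\Sigma=\sum_k\boldsymbol\Sigma_k$ and $t^*=f(\boldsymbol\Sigma^{-1})/C$.

Sensor $k$ runs Algorithm 1 with its own random numbers, the parameters (14) and the target $(t^*\boldsymbol\Sigma_k)^{-1}$. At its stopping time $\mathcal T_k$ it transmits its output $\hat X_k$. At time $\mathcal T=\max_k\mathcal T_k$, the fusion center forms
$$\hat X=\boldsymbol\Sigma^{-1}\sum_k\boldsymbol\Sigma_k\hat X_k.$$

**Theorem 3.** *If (2) holds almost surely at every sensor, then $\hat X\sim\mathcal N(X,\boldsymbol\Sigma^{-1}/t^*)$ and $f(\operatorname{Cov}(\hat X))=C$, even if the matrices $\boldsymbol\Sigma_k$ are misspecified.*

*If each sensor satisfies (15) with its $\boldsymbol\Sigma_k$, then $\mathsf E[\mathcal T]=(1+o(1))t^*$ as $C\to0$. This is asymptotically minimal among centralized unbiased estimators meeting the accuracy constraint.*

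*Proof.* Let $\{\nu_t^k\}$ be the fair sequence of sensor $k$. Given the network's past and all current regressors, the pairs $(w_t^k,\omega_t^k)$ are independent across sensors. Therefore $\prod_k\nu_t^k(B_k)$ is a martingale for any Borel sets $B_k$. Every sensor stops almost surely, so the argument of Lemma 1 gives
$$\mathsf P(\hat X_k\in B_k\text{ for all }k)\le\prod_k\mathcal N\big(X,(t^*\boldsymbol\Sigma_k)^{-1}\big)(B_k).$$
Sum over the $2^K$ choices of each $B_k$ or its complement. Both sides sum to one, so equality holds. The local outputs are thus independent and normal, which gives the law of $\hat X$.

Theorem 2(b), for fixed targets, gives
$$\mathsf E[\mathcal T]\le t^*+\sum_k\mathsf E[(\mathcal T_k-t^*)^+]=(1+o(1))t^*.$$
The first linear step alone lasts $(1+o(1))t^*$ observations in probability, which gives the reverse inequality. Finally, the pooled information matrix satisfies (15) with $\boldsymbol\Sigma$, so the proof of Theorem 2(c) applies to every centralized competitor. ∎

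## V. Conclusions

The exact normality of the classical scalar sequential estimator extends to any number of parameters and to arbitrary unknown feedback. It needs no more excitation than the Lai–Wei condition, and for stable regressors it needs no more observations, to first order, than the Cramér–Rao bound requires. It does require leaving the class of stopping rules determined by the regressors alone.

The construction uses auxiliary randomization and Gaussian noise of known variance. Its constants, the moment assumption (15) and the exponent $1/21$ have not been optimized. We leave open the case of unknown noise variance and the best second-order term in the average stopping time.

## Appendix: Proof of Theorem 2

Part (a) is Theorem 1 applied conditionally on $\mathcal F_{t_0}$. It gives $\operatorname{Cov}(\hat X)=\mathsf E[\boldsymbol\Gamma]$, and $f(\mathsf E[\boldsymbol\Gamma])\le C$ by convexity.

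For part (b), take $C$ small, so that $C=\epsilon^{21}$. Implicit constants depend only on $n$, $f$, $\boldsymbol\Sigma$ and $\mathsf E[\xi^8]$. Define $t_1=\epsilon^{-12}(1+\xi)^4$. Then
$$\|\mathbf U_t-t\boldsymbol\Sigma\|\le\epsilon^3t\qquad\text{for all }t\ge t_1.\tag{16}$$

By (4), the inverse of a request issued by a correction step is at most twice the information matrix of its second block. In the original coordinates it is therefore at most $2\mathbf U_\tau$. Hence $\theta=2$ in every round after the first.

*Rounds starting at $\tau\ge t_1$.* Put $r=\theta\tau\ge2\tau$. By (16), the tightened request is $\boldsymbol\Gamma_1=r^{-1}(\boldsymbol\Sigma+O(\epsilon^3))^{-1}$, and
$$\boldsymbol\Gamma_1^{1/2}(\mathbf U_t-\mathbf U_p)\boldsymbol\Gamma_1^{1/2}=\frac{t-p}r\,\mathbf I+O(\epsilon^3),\qquad\tau\le p\le t\le3r.\tag{17}$$
The linear step therefore keeps all of its first $(1-O(\epsilon^3))r/\beta$ observations. Thus $\|\boldsymbol\Delta\|=O(\epsilon^3)\le\epsilon^2$ and $\kappa=\epsilon^{-3}$.

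For a subsequent block running from $p$ to $t$, (17) shows that the matrix $\epsilon^2\mathbf U$ in (4) equals
$$\frac{t-p}{\epsilon r}\,\mathbf I+O(\epsilon^2).$$
Each block thus has length $O(\epsilon r)$, and the round has length $(1+O(\epsilon))r$. If it is not the first round, it ends by time $4\tau$. If it is the first, then
$$r=f\big((\mathbf G/t_0)^{-1}\big)/C=(1+O(\epsilon^3))t^*,$$
so it ends by time $(1+O(\epsilon))t^*$.

*Rounds starting at $\tau<t_1$.* Here
$$\mathbf I\preceq\epsilon^3t_0\mathbf I\preceq\mathbf G\preceq O(t_1)\mathbf I,\qquad\theta=O(\epsilon^{-4}),\qquad\kappa\ge\epsilon.$$
The linear step ends by time $O(\epsilon^{-4}t_1)$.

Consider a block starting after time $p$. Once $t$ exceeds a sufficiently large constant times $\max\{p,t_1\}$, all eigenvalues of $\mathbf U_t-\mathbf U_p$ are of order $t$. The matrix $\epsilon^2\mathbf U$ in (4) then has condition number $O(t_1)$, and its smallest eigenvalue $g$ is at least a constant times $\epsilon^7t/t_1$.

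Condition (4) follows from $g\ge1+n\log(1+O(t_1)g)$, which holds once $g$ exceeds a constant times $\log t_1$. Applying this to both blocks, the round ends by time
$$t_2=O(\epsilon^{-7}t_1\log t_1)=O\big(\epsilon^{-20}(1+\xi)^5\big).$$

*Combining the rounds.* The two cases give, on every sample path,
$$\mathcal T\le(1+O(\epsilon))\,t^*\,4^{J-1}+t_2\,4^J.$$
By (13), $\mathsf E[4^{J-1}]=1+O(\epsilon)$ and $\mathsf E[4^{8J/3}]=O(1)$. Hölder's inequality gives
$$\mathsf E[t_24^J]\le O(\epsilon^{-20})\,\mathsf E[(1+\xi)^8]^{5/8}\,\mathsf E[4^{8J/3}]^{3/8}=O(\epsilon t^*).$$
Since $4^{J-1}\ge1$, we conclude that $\mathsf E[(\mathcal T-t^*)^+]=O(\epsilon t^*)$. This proves (b).

For part (c), let $(\mathcal T,\hat X)$ now denote the competitor. We may assume that $m=\mathsf E[\mathcal T]$ is finite. By Hölder's inequality,
$$\|\mathsf E[\mathbf U_{\mathcal T}]-m\boldsymbol\Sigma\|\le\mathsf E[\xi\mathcal T^{3/4}]=O(m^{3/4}).\tag{18}$$
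We use the sequential Cramér–Rao inequality of Wolfowitz [24],
$$\operatorname{Cov}(\hat X)\succeq\mathsf E[\mathbf U_{\mathcal T}]^{-1},\tag{19}$$
and verify that it needs no further regularity here.

The score $M=\sum_{t\le\mathcal T}H_tw_t$ has mean zero and covariance $\mathsf E[\mathbf U_{\mathcal T}]$. Fix a vector $R$ and put $\iota=R^T\mathsf E[\mathbf U_{\mathcal T}]R$. The likelihood ratio of $X+\delta R$ to $X$ at time $\mathcal T$ is $e^{2v}$, where
$$v=\tfrac12\delta R^TM-\tfrac14\delta^2R^T\mathbf U_{\mathcal T}R.$$
It has mean one, because $\mathcal T$ is finite under both parameters. Hence, by Fatou's lemma, as $\delta\to0$,
$$\mathsf E[(e^v-1)^2]=-2\mathsf E[v]-2\mathsf E[e^v-1-v]\le\delta^2\big(\iota/4+o(1)\big).$$
Thus $(e^v-1)/\delta$ converges to $R^TM/2$ in $L^2$ as well as pointwise.

The accuracy constraint makes $(\hat X-X)(e^v+1)$ bounded in $L^2$. It converges pointwise, and hence weakly, to $2(\hat X-X)$. Unbiasedness now gives
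$$R=\delta^{-1}\mathsf E\big[(\hat X-X)(e^v+1)(e^v-1)\big]\longrightarrow\mathsf E[(\hat X-X)M^T]\,R.$$
So $\mathsf E[(\hat X-X)M^T]=\mathbf I$, and (19) follows by Cauchy–Schwarz.

Finally, (18), (19) and the monotonicity of $f$ give $C\ge f(\boldsymbol\Sigma^{-1})/(m+O(m^{3/4}))$. Therefore $m\ge t^*-O((t^*)^{3/4})$. ∎
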